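# Assessing how far the gap between integrated quantiles and integrated cumulative distribution functions can be narrowed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei and Zitikis convert the empirical Expected Shortfall into a sum of independent random variables and a remainder, which they call the gap. We prove lower bounds for the remainders of competing conversions, for iid data and without assuming a density. At a fixed probability level, and for every distribution, no sum of functions of single observations leaves a remainder of smaller order in probability than the gap. Statistics of a fixed higher degree, such as $U$-statistics, can do so exactly when the quantile function is locally an odd power of lower degree, up to a slowly varying factor. When the gap has a finite second moment, sums must asymptotically leave the fraction $1/2-1/\pi$ of that moment, and statistics of any fixed degree must leave a fraction of order $n^{-1/2}$. For coherent distortion risk measures whose levels satisfy $np(1-p)\to\infty$, sums must asymptotically leave the fraction $0.1438\ldots$ of the variance of the gap, when it is finite. Both constants and the order $n^{-1/2}$ are sharp.

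## 1 Introduction

Large-sample inference for a quantile-based risk measure usually starts by replacing its estimator with a simpler statistic. Three replacements are in common use:

- the average of the influence function (e.g., Bahadur, 1966);
- the projection onto sums of independent random variables (Hájek, 1968; Stigler, 1969);
- a $U$-statistic of degree two or more (Hoeffding, 1948; Gribkova and Helmers, 2006).

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with cumulative distribution function (cdf) $F$, and let $F_n$ be their empirical cdf. Fix $p\in(0,1)$, write $q=1-p$ and $x_p=F^{-1}(p)$, and set
$$T_n=\int_p^1F_n^{-1}(u)\,du .$$
Thus $T_n/q$ is the empirical Expected Shortfall (ES). The conversion of Wei and Zitikis (2023) can be written as
$$T_n=qx_p+\frac1n\sum_{i=1}^n(X_i-x_p)_+-\Gamma_n,\qquad \Gamma_n=\int_{x_p}^{F_n^{-1}(p)}\big(p-F_n(x)\big)\,dx\ge0. \tag{1.1}$$
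Here $\Gamma_n$ is their extended "gap" $\Gamma_p^*(F,F_n)$. The identity holds for every $F$, being the formula of Rockafellar and Uryasev (2002) applied to $F_n$.

Wei and Zitikis show that $\Gamma_n=o_{\mathbb P}(n^{-1/2})$ when $F$ is continuous and strictly increasing at $x_p$. Gribkova, Wang and Zitikis (2025) require only continuity of $F^{-1}$ at $p$ and allow general sampling designs. These are upper bounds for one particular remainder, and they leave open whether another conversion could be much more accurate. Projection, for example, smooths the kink of $(x-x_p)_+$, and one might expect this to pay off when $F$ is irregular near $x_p$.

To cover all such competitors, we say that a statistic has *degree $k$* if it is of the form
$$A_n=\sum_{I\subset\{1,\dots,n\},\ |I|\le k}g_I(X_i:i\in I).$$
The functions $g_I$ need only be measurable, and they may depend on $n$, $p$ and $F$. Degree one comprises all sums of transformed observations, with any centring. Degree $k$ includes all $U$-statistics and von Mises expansions of order $k$.

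Section 2 bounds $T_n-A_n$ from below for degree one, and Section 3 does so for higher degrees. We know of no earlier lower bounds that hold for all competitors without regularity assumptions on $F$. Section 4 treats coherent distortion risk measures, and Section 5 concludes. Proofs are in Appendix A.

## 2 Foundational lower bounds

The size of the gap is governed by the function
$$\Psi(h)=\int_p^{p+h}\big(F^{-1}(u)-x_p\big)\,du,\qquad -p<h<q,$$
which is convex, non-negative and zero at the origin. Our first theorem says that conversion (1.1) has the optimal rate at every individual cdf.

**Theorem 2.1.** *Let $F$ be any cdf, and let $b_n>0$. The following statements are equivalent:*

1. *There are statistics $A_n$ of degree one with $T_n-A_n=O_{\mathbb P}(b_n)$.*
2. *$\Gamma_n=O_{\mathbb P}(b_n)$.*
3. *$\Psi(z/\sqrt n)=O(b_n)$ for every $z\in\mathbb R$.*

*They remain equivalent when $O$ is replaced by $o$ throughout.*

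To illustrate, suppose that for some $a>0$ and all small $|h|$,
$$F^{-1}(p+h)-x_p=\operatorname{sign}(h)|h|^a. \tag{2.1}$$
Then the best attainable order of the remainder is $n^{-(1+a)/2}$.

The bound $o_{\mathbb P}(n^{-1/2})$ of Wei and Zitikis cannot be improved under their assumptions, even by changing the conversion. Given $\epsilon_n\downarrow0$, choose a continuous and strictly increasing $F^{-1}$ with $(F^{-1}(p+n^{-1/2})-x_p)/\epsilon_n\to\infty$. Since $\Psi(2h)\ge h(F^{-1}(p+h)-x_p)$, no statistic of degree one leaves a remainder $O_{\mathbb P}(\epsilon_nn^{-1/2})$.

It remains to ask what constant factor can be gained. When $0<\mathbb E\Gamma_n^2<\infty$, define
$$e_{n,k}^2(F)=\inf_{A_n\text{ of degree }k}\mathbb E(T_n-A_n)^2,\qquad \eta_{n,k}=\inf_F\frac{e_{n,k}^2(F)}{\mathbb E\Gamma_n^2}.$$
The second infimum is over all cdf's with $0<\mathbb E\Gamma_n^2<\infty$. A non-degenerate $F$ meets this requirement for all large $n$ if $\mathbb E|X|^\delta<\infty$ for some $\delta>0$.

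**Theorem 2.2.** *For every $p\in(0,1)$,*
$$\lim_{n\to\infty}\eta_{n,1}=\frac12-\frac1\pi=0.1816\ldots$$

Hence, for large $n$ and uniformly over these $F$, no sum reduces the root mean square of the remainder by a factor above $2.35$. The limit is attained by the two-point distribution whose lower atom has mass $p$.

## 3 An excursion into higher-order expansions

For smooth $F$, a quadratic term is known to help. In the uniform case, $\Gamma_n$ is close to $(F_n(p)-p)^2/2$ (Vervaat, 1972), and the error of this particular approximation has order $n^{-5/4}$ (Csáki et al., 2002). The gain $n^{-1/4}$ is the one familiar from Kiefer (1967).

The work closest to this section is that of Gribkova and Helmers (2006). For densities that are positive and Lipschitz near the relevant quantiles, they approximate trimmed means by $U$-statistics of degree two with error $n^{-5/4}$ up to logarithms. They also observe that the higher Hoeffding terms are too large for the general theory of symmetric statistics. Without a density, regular variation at $x_p$ is the classical assumption behind limit laws for quantiles (Smirnov, 1952; see also Knight, 1998, and Zwingmann and Holzmann, 2016).

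The next theorem identifies every cdf for which a term of finite degree improves on (1.1).

**Theorem 3.1.** *Let $F$ be any cdf, and let $k\ge2$ be fixed. The following statements are equivalent:*

1. *There are $b_n>0$ and statistics $A_n$ of degree $k$ such that $(T_n-A_n)/b_n\to0$ in probability, whereas no subsequence of $\Gamma_n/b_n$ does so.*
2. *We have $F^{-1}(u)>x_p$ for $u>p$, and there is an even integer $d\in[2,k]$ such that*
$$\lim_{h\downarrow0}\frac{F^{-1}(p+hz)-x_p}{F^{-1}(p+h)-x_p}=z^{d-1}\quad\text{for all }z\in\mathbb R. \tag{3.1}$$

For $k=2$ and $k=3$, condition (3.1) says that $F^{-1}$ has a positive derivative at $p$, up to a slowly varying factor. Thus (1.1) needs no density, but continuing it by one more term needs almost that much. In example (2.1), the expansion can be continued only when $a$ is an odd integer. For a spliced loss model whose density has two different positive one-sided limits at $x_p$, it cannot be continued at any degree.

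The possible gain is subject to a universal barrier. With $(-1)!!=1$, set
$$s_k=\frac{(2k-5)!!}{3\sqrt\pi\,2^{k-2}(k-1)!},\qquad k\ge2 .$$

**Theorem 3.2.** *For every $k\ge2$ there is $\kappa_k>0$ such that, for every $p\in(0,1)$,*
$$\kappa_k\le\liminf_{n\to\infty}\sqrt{npq}\;\eta_{n,k}\le\limsup_{n\to\infty}\sqrt{npq}\;\eta_{n,k}\le\frac43s_k .$$
*Moreover,*
$$\lim_{n\to\infty}\sqrt{npq}\;\eta_{n,2}=\frac4{9\sqrt\pi},\qquad \lim_{n\to\infty}\sqrt{npq}\;\eta_{n,3}=\frac1{9\sqrt\pi}.$$

In root mean square, therefore, the factor $n^{-1/4}$ cannot be beaten at any fixed degree, even by a cdf tailored to the sample size. For smooth cdf's we obtain the exact optimal error at every degree.

**Corollary 3.1.** *Suppose that $\mathbb E|X|^\delta<\infty$ for some $\delta>0$, and that $F^{-1}(p+h)=x_p+ch+o(|h|^{3/2})$ as $h\to0$, with $c>0$. Then, for every fixed $k\ge2$,*
$$e_{n,k}^2(F)\sim s_k\,c^2(pq)^{3/2}\,n^{-5/2}.$$

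For instance, the corollary applies to the Lomax cdf $1-(1+x)^{-\alpha}$ with $c=q^{-1-1/\alpha}/\alpha$, including the infinite-mean range $\alpha\le1$.

## 4 Coherent distortion risk measures

Let $\mu$ be a probability measure with compact support in $(0,1)$, and let $\rho(F)=\int\mathrm{ES}_p(F)\,\mu(dp)$. Integrating (1.1), as in Wei and Zitikis (2023, Section 4), we see that $\rho(F_n)+R_n$ has degree one, where
$$R_n=\int\frac{\Gamma_p^*(F,F_n)}{1-p}\,\mu(dp).$$

Gaps at distant levels are nearly independent. Their mixture can therefore concentrate around its mean, which a competitor can subtract. The next theorem shows that, apart from this shift, only a bounded gain is possible.

**Theorem 4.1.** *For $m>0$, let $\kappa(m)$ be the infimum of*
$$\frac{\mathbb E\big(\rho(F_n)-A_n\big)^2}{\operatorname{Var}(R_n)}$$
*over all $n$, all probability measures $\mu$ concentrated on $\{p:np(1-p)\ge m\}$, all cdf's with $0<\operatorname{Var}(R_n)<\infty$, and all $A_n$ of degree one. Then*
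$$\lim_{m\to\infty}\kappa(m)=\frac{\pi+2\log2-4}{2\pi+2\log2-4}=0.1438\ldots$$
*If $\operatorname{Var}(R_n)$ is replaced by $\mathbb ER_n^2$, the infimum is zero for every $m$.*

The restriction on $\mu$ asks only that the expected number of observations on each side of every level be large. The levels may approach $0$ or $1$ as $n$ grows.

## 5 Concluding notes

For iid data, the density-free conversion of Wei and Zitikis is optimal among conversions into sums, up to the sharp constants above and, for mixtures of levels, a shift. Going beyond it at a fixed level and degree requires the rigid local shape (3.1) and gains at most a factor of order $n^{-1/4}$ in root mean square.

We have not determined the best $\kappa_k$ for $k\ge4$. Degrees that grow with $n$, dependent observations and signed measures $\mu$ are not covered.

## Appendix A. Proofs

Write $Q=F^{-1}$ and $X_i=Q(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$, with empirical cdf $E_n$. Let $Z$ be standard normal with density $\varphi$, and let $\|\cdot\|$ be the $L^2$ norm. Set
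$$h_n=\sqrt{pq/n},\qquad \varepsilon_t=t-E_n(t),\qquad Z_n=\varepsilon_p/h_n,\qquad \psi_n(z)=\Psi(h_nz).$$

Define the measure $\lambda$ on $(0,1)$ by $\lambda([s,t))=Q(t)-Q(s)$. It is the image of Lebesgue measure under $F$. Let
$$\ell_w(z)=(z-w)_+\ \text{ for }w\ge0,\qquad \ell_w(z)=(w-z)_+\ \text{ for }w<0 .$$
The gap equals $\int_{x<x_p}(F_n(x)-p)_+\,dx+\int_{x\ge x_p}(p-F_n(x))_+\,dx$, and $F_n=E_n\circ F$. Together with Fubini's theorem, this gives
$$\Gamma_n=\int\gamma_t\,\lambda(dt)\ \text{ with }\ \gamma_t=\ell_{t-p}(\varepsilon_t),\qquad \Psi(h)=\int\ell_{t-p}(h)\,\lambda(dt). \tag{A.1}$$

We first prove the two theorems that involve no moments, using two lemmas.

**Lemma A.1.** *For every $\epsilon>0$, with probability tending to one, $\Gamma_n=\psi_n(z)$ for some $z$ with $|z-Z_n|\le\epsilon$.*

*Proof.* Let $\delta_n=\sup_t|\varepsilon_t|$, and work on the event $\delta_n<\min(p,q)$. Let $\varepsilon^-$ and $\varepsilon^+$ be the infimum and supremum of $\varepsilon_t$ over $|t-p|\le\delta_n$. For the other $t$, the function $\ell_{t-p}$ vanishes on $[-\delta_n,\delta_n]$.

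Let $\Gamma^+$ and $\Gamma^-$ be the parts of $\Gamma_n$ in (A.1) coming from $t\ge p$ and $t<p$. By monotonicity,
$$\Psi(\varepsilon^-\vee0)\le\Gamma^+\le\Psi(\varepsilon^+\vee0),\qquad \Psi(\varepsilon^+\wedge0)\le\Gamma^-\le\Psi(\varepsilon^-\wedge0).$$
At most one of $\Gamma^\pm$ is non-zero, since $E_n$ is non-decreasing. Hence $\Gamma_n$ lies between the minimum and the maximum of the continuous function $\Psi$ on $[\varepsilon^-,\varepsilon^+]$. This interval contains $\varepsilon_p$. Its length is $o_{\mathbb P}(h_n)$ by asymptotic equicontinuity of the uniform empirical process. ∎

**Lemma A.2.** *Suppose that $T_n-A_n=O_{\mathbb P}(b_n)$ with $A_n$ of degree $k\ge1$. Fix $z,\delta\in\mathbb R$ and $\epsilon>0$. For all large $n$ there are non-random numbers $z_n^\omega$, $\omega\in\{0,1\}^{k+1}$, such that*
$$\big|z_n^\omega-z-|\omega|\delta\big|\le\epsilon,\qquad \sum_\omega(-1)^{|\omega|}\psi_n(z_n^\omega)=O(b_n),$$
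*where $|\omega|=\sum_l\omega_l$. The same holds with $o$ in place of $O$.*

*Proof.* Split the uniform sample into $k+1$ blocks of nearly equal size, and take two independent versions of each block. Each $\omega$ selects one version of every block and so determines an iid sample, with statistics $\Gamma_n^\omega$ and $Z_n^\omega$.

Every term of a statistic of degree $k$ misses some block, so its alternating sum over $\omega$ vanishes. This applies to $A_n$ and to $T_n+\Gamma_n$. Therefore
$$\sum_\omega(-1)^{|\omega|}\Gamma_n^\omega=O_{\mathbb P}(b_n).$$

The vector $(Z_n^\omega)_\omega$ converges in law to $(\sum_l\xi_l^{\omega_l})_\omega$, where the $\xi_l^0,\xi_l^1$ are independent $\mathcal N(0,1/(k+1))$ variables. The support of the limit contains $(z+|\omega|\delta)_\omega$. Thus the event that every $Z_n^\omega$ is within $\epsilon/2$ of $z+|\omega|\delta$ has probability bounded away from zero for large $n$.

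This event consequently contains an outcome at which the alternating sum is at most $Cb_n$ in absolute value, for a large constant $C$, and at which Lemma A.1 holds with $\epsilon/2$ for every $\omega$. That outcome supplies the $z_n^\omega$. In the $o$ case, $C$ can be replaced by a sequence tending to zero. ∎

**Proof of Theorem 2.1.** Statement 2 implies 1 by (1.1). Put $G_n(K)=\psi_n(K)+\psi_n(-K)$, which bounds $\psi_n$ on $[-K,K]$. Statement 3 implies 2 by Lemma A.1 and tightness of $Z_n$.

Assume statement 1, and let $K\ge4$. Apply Lemma A.2 with $k=1$, $z=-K-1$, $\delta=K+1$ and $\epsilon=1$. Convexity gives $\psi_n(\pm1)\le\psi_n(\pm K)/K$, so the alternating sum is at least
$$G_n(K)-2G_n(1)\ge(1-2/K)\,G_n(K)\ge G_n(K)/2 .$$
Thus $G_n(K)=O(b_n)$, which is statement 3. The $o$ case is identical. ∎

**Proof of Theorem 3.1.** Assume statement 2, and put $b_n=h_n(Q(p+h_n)-x_p)$. Integrating (3.1), with monotonicity providing domination, gives $\psi_n(z)/b_n\to z^d/d$. The convergence is locally uniform by convexity. By Lemma A.1,
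$$\Gamma_n/b_n-Z_n^d/d\to0\quad\text{in probability}.$$
Since $Q(u)>x_p$ for $u>p$, we have $F(x_p)=p$. Hence $Z_n=(p-F_n(x_p))/h_n$, and $Z_n^d$ has degree $d$. Statement 1 follows.

Now assume statement 1. We proceed in three steps.

*Step 1: compactness.* Given $K>0$, apply Lemma A.2 with $z=0$, $\delta=\pm K/(k+\frac14)$ and $\epsilon=|\delta|/4$. All points $z_n^\omega$ but one lie in $[-K,K]$. The remaining one lies beyond $\pm\beta K$, where $\beta=(k+\frac34)/(k+\frac14)>1$. Hence
$$G_n(\beta K)\le2^{k+2}G_n(K)+o(b_n).$$
Iterating gives $G_n(K)\le C_KG_n(1)+o(b_n)$ for every $K$.

If $G_n(1)/b_n\to0$ along a subsequence, Lemma A.1 would give $\Gamma_n/b_n\to0$ in probability along it. Thus $b_n=O(G_n(1))$. The convex functions $\psi_n/G_n(1)$ are therefore locally bounded, and so they are relatively compact for locally uniform convergence.

*Step 2: all limits are polynomials.* Any subsequential limit $f$ is convex and non-negative, with $f(0)=0$ and $f(1)+f(-1)=1$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ in Lemma A.2 gives
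$$\sum_\omega(-1)^{|\omega|}f(z+|\omega|\delta)=0\quad\text{for all }z,\delta .$$
A continuous function whose differences of order $k+1$ vanish is a polynomial of degree at most $k$. Since $h_{n+1}/h_n\to1$, the same compactness and the same description of limits hold for $\Psi(h\,\cdot)/(\Psi(h)+\Psi(-h))$ as $h\downarrow0$.

*Step 3: the limit is a single monomial.* We use the argument behind Poincaré's theorem on linear recurrences. Let $u(h)=(u_0(h),\dots,u_k(h))$ be the coefficients of the polynomial interpolating $z\mapsto\Psi(hz)$ at $0,1,\dots,k$. By Step 2, $u(h)\neq0$ for small $h$, and
$$\Psi(hz)=\sum_iu_i(h)z^i+o(|u(h)|)$$
locally uniformly in $z$. Consequently $u_i(h/2)=2^{-i}u_i(h)+o(|u(h)|)$.

For a fixed $j$, put
$$y_l=\frac{\max_{i>j}|u_i(2^{-l})|}{\max_{i\le j}|u_i(2^{-l})|}\in[0,\infty],$$
with $y_l=0$ when $j=k$. For any constant $C\geq1$, the recurrence gives $y_{l+1}\le y_l/2+o(1)$ whenever $y_l\le C$. Hence either $y_l\to\infty$ or $y_l\to0$.

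Let $d$ be the least $j$ for which $y_l\to0$. Then $u_i(2^{-l})=o(|u_d(2^{-l})|)$ for every $i\ne d$. The limits in Step 2 are non-negative and vanish at zero, so $d$ is even and $d\ge2$. Thus $\Psi(hz)/\Psi(h)\to z^d$ locally uniformly along $h=2^{-l}$, and hence as $h\downarrow0$.

Convergence of convex functions to a differentiable limit implies convergence of their one-sided derivatives. Therefore $h(Q(p+hz)-x_p)/\Psi(h)\to dz^{d-1}$, which gives statement 2. ∎

The mean-square results use the Hoeffding decomposition (Hoeffding, 1948; Efron and Stein, 1981). Let $\Pi_j$ be the orthogonal projection onto its component of order $j$. The components of a function of the $X_i$ are again functions of the $X_i$. A square-integrable statistic of degree $k$ has no components of higher order, because its $(k+1)$-fold resampling differences vanish. Hence
$$e_{n,k}^2(F)=\sum_{j>k}\|\Pi_j\Gamma_n\|^2. \tag{A.2}$$

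The functions of $E_n(t)$ have the orthonormal Krawtchouk basis
$$K_j(t)=\binom nj^{-1/2}\sum_{|I|=j}\prod_{i\in I}\frac{t-\mathbf 1\{U_i\le t\}}{\sqrt{t(1-t)}},\qquad 0\le j\le n,$$
and $K_j(t)$ lies in the range of $\Pi_j$. By independence,
$$\mathbb EK_j(s)K_j(t)=r(s,t)^j,\qquad r(s,t)=e^{-|\tau(s)-\tau(t)|},\qquad \tau(t)=\tfrac12\log\tfrac t{1-t}.$$
With $a_j(t)=\mathbb E\gamma_tK_j(t)$, it follows that
$$\|\Pi_j\Gamma_n\|^2=\iint r(s,t)^j\,a_j(s)a_j(t)\,\lambda(ds)\lambda(dt). \tag{A.3}$$
For compactly supported $\lambda$ this is Fubini's theorem. It extends by truncation whenever $\Gamma_n\in L^2$ and $\int|a_j|\,d\lambda<\infty$.

Multiplying out gives the recurrence
$$K_1K_j=\sqrt{(j+1)(1-\tfrac jn)}\,K_{j+1}+\frac{j(2t-1)}{\sqrt{nt(1-t)}}\,K_j+\sqrt{j(1-\tfrac{j-1}n)}\,K_{j-1}.$$
So $K_j$ is a polynomial in $K_1$, and as $nt(1-t)\to\infty$ its coefficients converge to those of the orthonormal Hermite polynomial $H_j$. With $D_n=\sqrt n\sup_t|\varepsilon_t|$, the recurrence also gives
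$$|K_j(t)|\le C_j\,(1+D_n)^j\,\big(t(1-t)\big)^{-j/2},\qquad n\ge2j. \tag{A.4}$$

Finally, let $\alpha_j(w)=\mathbb E\ell_w(Z)H_j(Z)$. We have $\int\alpha_j(w)\,dw=\mathbb EZ^2H_j(Z)/2$. The identity $\mathbb Eg(Z)H_j(Z)=j^{-1/2}\,\mathbb Eg'(Z)H_{j-1}(Z)$ gives, for $j\ge1$,
$$j\Big(\int_v^\infty\alpha_j\Big)^2=\alpha_{j-1}(v)^2\quad(v\ge0),\qquad j\Big(\int_{-\infty}^v\alpha_j\Big)^2=\alpha_{j-1}(v)^2\quad(v<0). \tag{A.5}$$
For $j\ge2$ it gives $\alpha_j=(-1)^j\varphi^{(j-2)}/\sqrt{j!}$. By Plancherel's theorem,
$$\int\alpha_j^2=\frac{(2j-5)!!}{2^{j-1}\sqrt\pi\,j!}=s_j-s_{j+1},\qquad\text{so}\qquad\sum_{j\ge k}\int\alpha_j^2=s_k\quad(k\ge2). \tag{A.6}$$

The next lemma provides the uniformity in $F$.

**Lemma A.3.** *Let $n\to\infty$ along any sequence, and let $F$ vary with $n$ subject to $0<\|\Gamma_n\|<\infty$. There are a subsequence and a convex function $f\ge0$, with $f(0)=0$ and $\mathbb Ef(Z)^2\le1$, such that for every $j\ge0$,*
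$$\frac{\|\Pi_j\Gamma_n\|^2}{\|\Gamma_n\|^2}\to c_j^2,\qquad c_j=\mathbb Ef(Z)H_j(Z). \tag{A.7}$$
*If $f$ is a polynomial, then along this subsequence, for every $j\ge1$,*
$$\liminf\sqrt{npq}\,\frac{\|\Pi_j\Gamma_n\|^2}{\|\Gamma_n\|^2}\ge j\int\Big(\int_{-\infty}^v\alpha_j(w)f''(w)\,dw\Big)^2dv. \tag{A.8}$$

*Proof.* Substitute $t=p+h_nw$. Let $\Lambda_n$ and $M_{j,n}$ be the measures in the variable $w$ that correspond to $h_n\lambda(dt)/\|\Gamma_n\|$ and $a_j(t)\lambda(dt)/\|\Gamma_n\|$.

*Step 1: tails.* If $\gamma_t>0$, then $D_n\ge|w|\sqrt{pq}$, and $t$ lies between $p$ and $V_n=E_n^{-1}(p)$. Put
$$\Xi_n=\frac{(1+D_n)^2}{\min\{pq,\,V_n(1-V_n)\}}.$$
Each moment of $\Xi_n$ is bounded for large $n$, by the Dvoretzky–Kiefer–Wolfowitz inequality and the $\mathrm{Beta}(\lceil np\rceil,n+1-\lceil np\rceil)$ law of $V_n$. By (A.4) and the Cauchy–Schwarz inequality,
$$|M_{j,n}|\big(\{|w|\ge W\}\big)\le\frac{\mathbb E\int_{|w|\ge W}\gamma_t|K_j(t)|\,\lambda(dt)}{\|\Gamma_n\|}\le C_j\big\|\Xi_n^{j/2}\,\mathbf 1\{D_n\ge W\sqrt{pq}\}\big\| .$$
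For large $n$, the $M_{j,n}$ therefore have bounded total variations and uniformly small tails.

*Step 2: the limit.* Treat $w<0$ and $w\ge0$ as two separate closed half-lines, completing the first by a point $0-$ with $\ell_{0-}(z)=(-z)_+$. Write $s=p+h_nw'$. The central limit theorem and uniform integrability give, locally uniformly,
$$a_j(t)/h_n\to\alpha_j(w),\qquad \mathbb E\gamma_s\gamma_t/h_n^2\to\mathbb E\ell_{w'}(Z)\ell_w(Z).$$

The measure $M_{0,n}$ has total mass $\mathbb E\Gamma_n/\|\Gamma_n\|\le1$, and $\alpha_0>0$. Hence the $\Lambda_n$ are locally bounded, and they converge vaguely along a subsequence to some $\Lambda$. Put $f(z)=\int\ell_w(z)\,\Lambda(dw)$. Since
$$\iint h_n^{-2}\,\mathbb E\gamma_s\gamma_t\;\Lambda_n(dw')\Lambda_n(dw)=1$$
and the integrand is non-negative, $\mathbb Ef(Z)^2\le1$. In particular, $f$ is finite everywhere, being monotone on each half-line.

By Step 1, $M_{j,n}$ converges weakly to $M_j=\alpha_j\Lambda$, whose total mass is $c_j$. As $0\le r\le1$ and $r\to1$ locally uniformly in $(w',w)$, equation (A.3) gives (A.7).

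*Step 3: the next order.* The identity $e^{-j|a-b|}=2j\int_{a\vee b}^\infty e^{-j(y-a)}e^{-j(y-b)}\,dy$ turns (A.3) into
$$\frac{\|\Pi_j\Gamma_n\|^2}{\|\Gamma_n\|^2}=2j\int\Big(\int_{\tau(t)\le y}e^{-j(y-\tau(t))}\,M_{j,n}(dw)\Big)^2dy .$$
Substitute $y=\tau(p+h_nv)$, so that $2\sqrt{npq}\;dy/dv\to1$. The exponential factor is at most one and tends to one locally uniformly. The inner integral thus tends to $M_j((-\infty,v])$ for almost every $v$. If $f$ is a polynomial, then $\Lambda(dw)=f''(w)\,dw$, and Fatou's lemma gives (A.8). ∎

**Lemma A.4.** *If $F$ is uniform on $(0,1)$, then $\|\Gamma_n\|^2\sim\frac34h_n^4$, and $e_{n,k}^2(F)\sim s_kh_n^4/\sqrt{npq}$ for every fixed $k\ge2$.*

*Proof.* Let $W_n=\Gamma_n-\varepsilon_p^2/2$ and $N_n=\sqrt{npq}/h_n^4$. Condition on $B=nE_n(p)$, and put $y=|B-np|$. Then
$$\Gamma_n=\frac1n\sum_{i\ge1}(y-i+1)_+\,S_i,$$
where the $S_i$ are the successive spacings starting from $p$, to the left if $B\ge np$ and to the right otherwise.

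Their conditional mean is $p/(np+y+1)$ in the first case and $q/(nq+y+1)$ in the second. They are negatively correlated, and their variances are at most $n^{-2}$. Hence
$$\operatorname{Var}(\Gamma_n\mid B)\le\frac{(y+1)^3}{3n^4},\qquad \mathbb E(W_n\mid B)=O\Big(\frac{y+1}{n^2}+\frac{(y+1)^3}{n^3}\Big).$$
As $y=nh_n|Z_n|$, we obtain
$$\limsup N_n\|W_n\|^2\le\frac{\mathbb E|Z|^3}3=\int\mathbb E\ell_v(Z)^2\,dv=\sum_{j\ge1}\int\alpha_{j-1}^2. \tag{A.9}$$
In particular, $\|\Gamma_n\|^2\sim\mathbb E\varepsilon_p^4/4\sim\frac34h_n^4$.

Now repeat Step 3 of Lemma A.3 for $W_n/h_n^2$. The term $-\varepsilon_p^2/2=-h_n^2K_1(p)^2/2$ adds an atom at $w=0$ to the coefficient measure. The limiting measure is $\alpha_j(w)\,dw-(\int\alpha_j)\,\delta_0$, so (A.5) gives
$$\liminf N_n\|\Pi_jW_n\|^2\ge\int\alpha_{j-1}^2,\qquad j\ge1 .$$
These lower bounds add up to the upper bound (A.9). Therefore $N_n\sum_{j>k}\|\Pi_jW_n\|^2\to\sum_{j\ge k}\int\alpha_j^2=s_k$. Since $\Pi_jW_n=\Pi_j\Gamma_n$ for $j\ge3$, equation (A.2) completes the proof. ∎

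**Proof of Theorem 2.2.** Apply Lemma A.3 to cdf's whose ratios tend to $\liminf\eta_{n,1}$. By (A.2) and (A.7), this lower limit equals $1-c_0^2-c_1^2$.

Let $f_\pm(z)=f(z)\mathbf 1\{\pm z>0\}$ and $\beta_\pm=\mathbb E|Z|f_\pm(Z)$. The ratio $f(z)/|z|$ is non-decreasing in $|z|$ on each half-line. Chebyshev's association inequality for the measure $|z|\varphi(z)\,dz$ thus gives $\mathbb Ef_\pm(Z)\le\sqrt{2/\pi}\,\beta_\pm$. The Cauchy–Schwarz inequality gives $2\beta_\pm^2\le\mathbb Ef_\pm(Z)^2$. Hence
$$c_0^2+c_1^2\le\frac2\pi(\beta_++\beta_-)^2+(\beta_+-\beta_-)^2\le\Big(1+\frac2\pi\Big)(\beta_+^2+\beta_-^2)\le\frac12+\frac1\pi .$$

Conversely, if $\mathbb P(X=0)=p$ and $\mathbb P(X=1)=q$, then $\Gamma_n=h_n(Z_n)_+$. In this case $f(z)=\sqrt2\,z_+$, so $c_0^2=1/\pi$ and $c_1^2=1/2$. ∎

**Proof of Theorem 3.2.** The upper bound follows from Lemma A.4.

For the lower bound, apply Lemma A.3 to cdf's along which $\sqrt{npq}\,e_{n,k}^2/\|\Gamma_n\|^2$ tends to the finite lower limit in question. Then $e_{n,k}/\|\Gamma_n\|\to0$, so $\sum_{j\le k}c_j^2=1\ge\mathbb Ef(Z)^2$. Thus $f$ belongs to the compact set of convex non-negative polynomials of degree at most $k$ with $f(0)=0$ and $\mathbb Ef(Z)^2=1$.

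On this set, $\alpha_{k+1}f''$ is $\varphi$ times a non-zero polynomial. The right-hand side of (A.8) with $j=k+1$ is therefore positive. It is also lower semicontinuous in $f$ by Fatou's lemma, so its minimum is positive and can serve as $\kappa_k$.

When $k$ is $2$ or $3$, the only such polynomial is $f(z)=z^2/\sqrt3$. For $j\ge3$ we have $\int\alpha_j=0$, so by (A.5) the right-hand side of (A.8) equals $\frac43\int\alpha_{j-1}^2$. Summing over $j>k$ and using (A.6) gives the lower bound $\frac43s_k$. This is $4/(9\sqrt\pi)$ for $k=2$ and $1/(9\sqrt\pi)$ for $k=3$. ∎

**Proof of Corollary 3.1.** Identity (1.1) can be rearranged as
$$\Gamma_n=\int_{E_n(p)}^p\big(Q(E_n^{-1}(u))-x_p\big)\,du ,$$
where $E_n^{-1}(u)$ stays between $p$ and $V_n$. By Markov's inequality, $|Q(t)|\le C(t(1-t))^{-1/\delta}$. So for every $\epsilon>0$,
$$|Q(t)-x_p-c(t-p)|\le\epsilon|t-p|^{3/2}+C_\epsilon|t-p|^2\big(t(1-t)\big)^{-1/\delta}.$$

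Let $\Gamma_n^U$ be the gap of the uniform sample. Both $|E_n(p)-p|$ and $|V_n-p|$ are at most $D_n/\sqrt n$, so
$$|\Gamma_n-c\Gamma_n^U|\le\epsilon D_n^{5/2}n^{-5/4}+C_\epsilon D_n^3\,\Xi_n^{1/\delta}\,n^{-3/2}.$$
Hence $\|\Gamma_n-c\Gamma_n^U\|=o(n^{-5/4})$. The corollary follows from (A.2) and Lemma A.4. ∎

For Theorem 4.1 we need one more lemma. Its proof is a sign-change argument in the manner of Karlin and Novikoff (1963).

**Lemma A.5.** *Let $Y$ take finitely many values and have mean zero and variance one. Let $f$ be convex with $\mathbb Ef(Y)=\mathbb EYf(Y)=0$. Then, for every $w\in\mathbb R$,*
$$\mathbb Ef(Y)\ell_w(Y)\ge\frac{|\mathbb EY\ell_w(Y)|}{\max\{\mathbb EY_+^2,\mathbb EY_-^2\}}\;\mathbb Ef(Y)Y_+,\qquad\text{and}\qquad \mathbb Ef(Y)Y_+\ge0 .$$

*Proof.* Let $g$ be convex with $\mathbb Eg(Y)=0$, and put $J(u)=\mathbb Eg(Y)\mathbf 1\{Y>u\}$. The set $\{g<0\}$ is an interval. The function $J$ is non-positive to its left, non-decreasing on it, and non-negative to its right. (If the interval is empty, $J=0$.) So if $\int_{w_0}^\infty J=0$, then
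$$\mathbb Eg(Y)(Y-w)_+=\int_w^\infty J\ge0\quad\text{for all }w\ge w_0 .$$

Taking $g=f$ and $w_0=-\infty$ gives $\mathbb Ef(Y)Y_+\ge0$. Taking $g(y)=f(y)-y\,\mathbb Ef(Y)Y_+/\mathbb EY_+^2$ and $w_0=0$ gives the first inequality for $w\ge0$. For $w<0$, replace $Y$ by $-Y$ and use $\mathbb Ef(Y)Y_-=\mathbb Ef(Y)Y_+$. ∎

**Proof of Theorem 4.1.** Let $\zeta_j=\mathbb EZ_+H_j(Z)$, so that $\zeta_1=1/2$. The formula for the covariance of the absolute values of two normal variables gives
$$\sum_{j\ge2}\zeta_j^2r^j=\frac{\sqrt{1-r^2}+r\arcsin r-1}{2\pi}.$$
Dividing by $r$ and integrating over $(0,1)$, we get
$$\theta:=4\sum_{j\ge2}\frac{\zeta_j^2}j=\frac{\pi+2\log2-4}\pi .$$
The asserted limit is $\theta/(1+\theta)$.

Write $\Pi_>=\sum_{j\ge2}\Pi_j$. The smallest possible numerator in the theorem is $\|\Pi_>R_n\|^2$, and $\operatorname{Var}(R_n)=\|\Pi_1R_n\|^2+\|\Pi_>R_n\|^2$. For the lower bound it therefore suffices to prove that, uniformly as $m\to\infty$,
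$$\|\Pi_1R_n\|\le\big(\theta^{-1/2}+o(1)\big)\|\Pi_>R_n\|. \tag{A.10}$$

Showing the dependence on $p$, we have $R_n=\iint\gamma_{p,t}\,\nu(dp)\lambda(dt)$ with $\nu(dp)=\mu(dp)/(1-p)$. Restricting $\lambda$ to growing compact sets approximates $R_n$ in $L^2$, so we may assume that $\lambda$ has compact support.

For a finite measure $L$ on $(0,1)$, put $I_j(L)=\iint r(s,t)^j\,L(ds)L(dt)$. The Fourier transform of $e^{-j|x|}$ is $2j/(j^2+\xi^2)$, which is at least $2/(j(1+\xi^2))$. Hence
$$I_j(L)\ge I_1(L)/j. \tag{A.11}$$

Fix a small $\epsilon>0$. As $nt(1-t)\to\infty$, the coefficients $\mathbb E[K_1(t)_+K_j(t)]$ converge to $\zeta_j$. Their sum of squares $\mathbb EK_1(t)_+^2$ tends to $1/2=\sum_{j\ge0}\zeta_j^2$, so they converge in $\ell^2$. Call $t$ *central* if $nt(1-t)\ge M$. We can choose $M=M(\epsilon)$ such that, for central $s$ and $t$,
$$\mathbb EK_1(t)_\pm^2\le\frac1{2-\epsilon},\qquad \mathbb E\big[\Pi_>(K_1(s)_+)\,\Pi_>(K_1(t)_+)\big]\ge\sum_{j\ge2}\zeta_j^2\,r(s,t)^j-\epsilon\, r(s,t). \tag{A.12}$$
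Split $R_n=R'+R''$ into the contributions of central and non-central $t$.

*Central part.* Define
$$L(dt)=\mathbf 1\{t\text{ central}\}\int|a_1(p,t)|\,\nu(dp)\;\lambda(dt),\qquad S=\Pi_>\int K_1(t)_+\,L(dt).$$
Then $\|\Pi_1R'\|^2\le I_1(L)$. By (A.11) and (A.12), $\|S\|^2\ge(\theta/4-\epsilon)I_1(L)$.

We claim that $\mathbb E(S\mid E_n(t))$ is a convex function of $E_n(t)$ for every $t$. Each $\Pi_>(K_1(s)_+)$ is convex in $E_n(s)$, because it differs from $K_1(s)_+$ by an affine function. Given $nE_n(t)=b$ and $s\le t$, the count $nE_n(s)$ is $\mathrm{Bin}(b,s/t)$. The second difference in $b$ of $\mathbb Eg(\mathrm{Bin}(b,a))$ is $a^2\,\mathbb E\Delta^2g(\mathrm{Bin}(b,a))$, so convexity is preserved. For $s>t$, the same argument applies to the counts above $s$ and $t$. This proves the claim.

The conditional expectation is also orthogonal to $1$ and $K_1(t)$. Lemma A.5 with $Y=K_1(t)$ thus gives $\mathbb ES\gamma_{p,t}\ge0$ for every $t$, and
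$$\mathbb ES\gamma_{p,t}\ge(2-\epsilon)\,|a_1(p,t)|\;\mathbb E[SK_1(t)_+]\quad\text{for central }t .$$
Integrating gives $\mathbb ESR_n\ge(2-\epsilon)\|S\|^2$, while $\mathbb ESR_n\le\|S\|\,\|\Pi_>R_n\|$. Therefore
$$\|\Pi_>R_n\|^2\ge(2-\epsilon)^2(\theta/4-\epsilon)\,\|\Pi_1R'\|^2. \tag{A.13}$$

*Non-central part.* Let $m>\max\{M,2\}$. For any function $g$,
$$\mathbb E\,g(nE_n(t))K_j(t)=(-1)^j\binom nj^{1/2}\big(t(1-t)\big)^{j/2}\,\mathbb E\Delta^jg(\mathrm{Bin}(n-j,t)).$$
In particular, $a_2(p,t)\ge0$ for all $p$ and $t$, by convexity.

Let $t\le1/2$ be non-central; the case $t>1/2$ is symmetric. Then $nt\le2M$ and $t<p$. The variable $n\gamma_{p,t}$ is a convex combination of $(nE_n(t)-b)_+$ for $b=\lfloor np\rfloor$ and $b=\lceil np\rceil$, and both integers lie in $[m-1,n-1]$. For each such $b$, the ratio of the absolute first coefficient to the second one is
$$\sqrt{\frac2{(n-1)t(1-t)}}\;\frac{\mathbb P(\mathrm{Bin}(n-1,t)\ge b)}{\mathbb P(\mathrm{Bin}(n-2,t)=b-1)}\le\frac{2\sqrt{nt}\,4^{nt}}b .$$
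Here we bounded the upper tail by $\binom{n-1}bt^b$ and used $1-t\ge4^{-t}$.

Thus $|a_1(p,t)|\le(C_M/m)\,a_2(p,t)$ for non-central $t$. With $L_2(dt)=\int a_2(p,t)\,\nu(dp)\,\lambda(dt)$, inequality (A.11) gives
$$\|\Pi_1R''\|^2\le(C_M/m)^2I_1(L_2)\le2(C_M/m)^2I_2(L_2)=2(C_M/m)^2\|\Pi_2R_n\|^2 .$$
Combine this with (A.13), and let $m\to\infty$ and then $\epsilon\downarrow0$. This proves (A.10).

*Sharpness.* Fix $\delta>0$ and an integer $N$, and define $t_1,\dots,t_N$ by $\tau(t_i)=i\delta$. Let $\lambda$ put mass $(t_i(1-t_i))^{-1/2}$ at each $t_i$, which corresponds to a cdf with $N+1$ atoms. Let $\nu$ put equal masses at the $t_i$, normalized so that $\mu$ is a probability measure. For every $m$, this pair is admissible when $n$ is large.

The terms $\gamma_{t_i,t_l}$ with $i\ne l$ are exponentially small in $L^2$. Up to a constant factor, therefore, $\sqrt nR_n=\sum_iK_1(t_i)_++o(1)$ in $L^2$. With $\Sigma_j=\sum_{i,l}e^{-j\delta|i-l|}$,
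$$\frac{\|\Pi_>R_n\|^2}{\|\Pi_1R_n\|^2}\to4\sum_{j\ge2}\zeta_j^2\,\frac{\Sigma_j}{\Sigma_1}.$$
The ratio $\Sigma_j/\Sigma_1$ is at most one. It tends to $\tanh(\delta/2)/\tanh(j\delta/2)$ as $N\to\infty$, and then to $1/j$ as $\delta\downarrow0$. By dominated convergence, $\kappa(m)\le\theta/(1+\theta)$ for every $m$.

In the same example, $\operatorname{Var}(R_n)/(\mathbb ER_n)^2$ tends to $\sum_{j\ge1}\zeta_j^2\Sigma_j/(N\zeta_0)^2$, which is $O(1/N)$ for fixed $\delta$. This proves the last assertion of the theorem. ∎

## References

Bahadur, R.R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* 37, 577–580.

Csáki, E., Csörgő, M., Földes, A., Shi, Z. and Zitikis, R. (2002). Pointwise and uniform asymptotics of the Vervaat error process. *J. Theoret. Probab.* 15, 845–875.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

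Gribkova, N.V. and Helmers, R. (2006). The empirical Edgeworth expansion for a Studentized trimmed mean. *Math. Methods Statist.* 15, 61–87.

Gribkova, N.V., Wang, M. and Zitikis, R. (2025). Fundamentals of non-parametric statistical inference for integrated quantiles. arXiv:2501.17722.

Hájek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.* 39, 325–346.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific J. Math.* 13, 1251–1279.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* 38, 1323–1342.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26, 755–770.

Rockafellar, R.T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *J. Banking Finance* 26, 1443–1471.

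Smirnov, N.V. (1952). Limit distributions for the terms of a variational series. *Amer. Math. Soc. Transl.* 67.

Stigler, S.M. (1969). Linear functions of order statistics. *Ann. Math. Statist.* 40, 770–788.

Vervaat, W. (1972). Functional central limit theorems for processes with positive drift and their inverses. *Z. Wahrsch. Verw. Gebiete* 23, 245–253.

Wei, Y. and Zitikis, R. (2023). Assessing the difference between integrated quantiles and integrated cumulative distribution functions. *Insurance Math. Econom.* 111, 163–172. arXiv:2210.16880.

Zwingmann, T. and Holzmann, H. (2016). Asymptotics for the expected shortfall. arXiv:1611.07222.
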